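# Lower bounds for graph supOU processes with unknown mixing measure: Resonance, memory and the loss of the root-$N$ rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies how accurately the network parameter of a graph supOU process can be recovered from $N$ equidistant observations on a fixed undirected graph, when the mixing measure and the noise covariance are unknown. The answer depends on arithmetic. At a Gaussian model with a Gamma mixing law, the parameter can be tested at rate $N^{-1/2}$ if and only if two graph modes revert at speeds whose ratio is rational. For Gaussian noise and mixing measures of Gamma type with index $\alpha$, we determine the minimax rate of estimation. It is $\sqrt{\log N/N}$ under long memory ($1<\alpha<2$) and deteriorates to $(\log N)^{\alpha-3/2}/\sqrt N$ for $\alpha>2$. The estimator attaining these rates stays within a power of $\log N$ of them for Lévy noise with bounded kurtosis. If the mixing measure is only known to live on a compact subinterval of $(0,\infty)$, a power of $N$ is lost, and the exponent of the minimax rate tends to zero as the sampling step grows.

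*MSC classes:* 62M10, 62C20, 62G20, 60G10, 11J83.

## 1 Introduction

Network time series models use a known graph to describe the interaction of many components with few parameters. Examples are the network autoregressions of Zhu et al. (2017) and, in continuous time, the graph Ornstein-Uhlenbeck (OU) processes of Courgeau and Veraart (2022) and Chen and Veraart (2026).

Richer serial dependence is obtained by drawing the speed of mean reversion from a mixing measure $\pi$. This leads to the supOU processes of Barndorff-Nielsen (2001) and Barndorff-Nielsen and Stelzer (2011). Moment estimators for parametric $\pi$ were studied by Stelzer et al. (2015) and Curato and Stelzer (2019).

Mehta and Veraart (2025) combined the two ideas in the graph supOU process, where one parameter $c$ measures the network effect. They take $\pi$ to be a Gamma law or a mixture of point masses, and obtain a $\sqrt N$ central limit theorem under short memory. Both families fit their wind data, although one has long memory and the other does not. One would therefore like to estimate $c$ without committing to a family. We ask how much of the $\sqrt N$ theory then survives.

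Our contributions are the following. We first show that, at Gaussian models with Gamma mixing, the rate $N^{-1/2}$ for testing survives exactly on a countable dense set of *resonant* values of $c$. We then obtain the minimax rates of estimation in the table, for Gaussian noise with unknown covariance on a fixed graph.

| Class of mixing measures | Minimax rate for $c$ |
|---|---|
| Gamma type, $1<\alpha<2$ (long memory) | $\sqrt{\log N/N}$ |
| Gamma type, $\alpha=2$ | $\sqrt{\log N/N}\,\log\log N$ |
| Gamma type, $\alpha>2$ | $(\log N)^{\alpha-3/2}/\sqrt N$ |
| $n$ atoms in a compact interval, $n_0\le n\le\beta_0\log N$ | $e^{\Theta(n)}/\sqrt N$ |
| all measures on a compact interval | between two powers of $N$, both slower than $N^{-1/2}$ |

The lower bounds hold near Lebesgue-almost every $c$. The last three rows remain valid for Lévy noise with bounded kurtosis, provided $\alpha\ge3$ in the third row. Mehta and Veraart regard short memory as the most reliable regime for their parametric estimator. Once $\pi$ is unknown, the order is reversed.

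The closest earlier results concern independent observations. Hahn (1994) and Ishwaran (1996, 1999) showed that an unknown mixing law can destroy the information on a Euclidean parameter, and Ridder and Woutersen (2003) gave conditions that restore it. Brinch (2011) treats identification from interval-censored durations. Kim et al. (2018) prove lower bounds, exponential in the number of components, for learning a mixture of exponentials. Recovery of the mixing law of an aggregated autoregression is studied by Leipus et al. (2006), and extrapolation of completely monotone functions by Brown and Grabovsky (2024). The rate $\sqrt{\log N/N}$ occurs for the memory parameter in Iouditsky et al. (2001), and Diophantine approximation enters the deconvolution rates of Johnstone and Raimondo (2004). Constructing alternatives by duality is a standard device, see Lepski et al. (1999). We are not aware of earlier versions of the dichotomy or of the rates above.

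Section 2 introduces the model and the notion of resonance. Section 3 presents an estimator and the main results, and Section 4 concludes. The lower bounds are proved in Appendix A and the upper bounds in Appendix B.

## 2 Graph supOU processes with unknown mixing measure

### 2.1 Notation

Since $\pi$ denotes a measure, we write $\tau=6.283\ldots$ for the length of the unit circle and put $\mathbf e(x)=\exp(i\tau x)$. The Laplace transform of a measure or density $\phi$ is $\mathcal L_\phi$. We write $\mathrm{TV}$ for total variation distance and $\mathrm{sd}$ for standard deviation.

The constants $C,\eta>0$, and those implicit in $\lesssim$ and $\asymp$, may change from line to line. They may depend on the graph, on the parameter classes and, in lower bounds, on the base point. They never depend on $N$, $n$, $L$, $H$ or $\varepsilon$. We say that $Z_N=O_P(x_N)$ uniformly on $\Xi$ if
$$\lim_{K\to\infty}\limsup_{N\to\infty}\sup_{\xi\in\Xi}\mathrm P_\xi(|Z_N|>Kx_N)=0.$$
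A sequence $x_N$ is the *minimax rate* on $\Xi$ if some estimator has error $O_P(x_N)$ uniformly on $\Xi$, and none has error $o_P(x_N)$ uniformly on $\Xi$.

### 2.2 Definition and moments

Fix an undirected graph on $d$ nodes, with no loops and at least one edge. Let $\mathbf A$ be its adjacency matrix, let $\mathbf D$ be the diagonal matrix with entries $1/\max\{1,\deg i\}$, and put $\bar{\mathbf A}=\mathbf{AD}$. Fix $\bar c\in(0,1)$ and set $\kappa=1-\bar c$. For $|c|\le\bar c$, the graph supOU process is
$$X_t=\int_0^\infty\!\!\int_{-\infty}^te^{\theta\mathbf K(c)(t-s)}\Lambda(d\theta,ds),\qquad \mathbf K(c)=-\mathbf I-c\bar{\mathbf A}^\top .$$
Here $\Lambda$ is a Lévy basis with generating quadruple $(\gamma,\boldsymbol\Sigma,\nu,\pi)$, and $\pi$ is a probability measure with $m_\pi:=\int\theta^{-1}\pi(d\theta)<\infty$.

We assume throughout that the underlying Lévy law has finite fourth moments, mean $\mu_L$ and positive definite covariance $\boldsymbol\sigma_L^2$. The parameter $\xi=(c,\pi,\gamma,\boldsymbol\Sigma,\nu)$ is *Gaussian* if $\nu=0$. We observe $X_1,\dots,X_N$, whose law is $\mathrm P^N_\xi$. Sampling at step $\Delta$ amounts to multiplying $\theta$ by $\Delta$.

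The matrix $\bar{\mathbf A}^\top=\mathbf{DA}$ is similar to a nonzero symmetric matrix with trace zero, and its row sums are at most one. Hence it has $m\ge2$ distinct real eigenvalues $a_1>\dots>a_m$ in $[-1,1]$, with spectral projections $\mathbf P_j$. Put
$$k_j=k_j(c)=1+ca_j\in[\kappa,2],\qquad \bar\pi(d\theta)=\frac{\pi(d\theta)}{m_\pi\theta},\qquad r=\mathcal L_{\bar\pi}.$$
A *$j$-th mode* is a process $Y=w^\top X$ with $\bar{\mathbf A}w=a_jw$ and $w\neq0$.

**Proposition 2.1.** *With $\mathbf S=\mathrm{var}(X_0)$ and $h\ge0$,*
$$\mathbf K(c)\mathrm EX_0=-m_\pi\mu_L,\qquad \mathbf K(c)\mathbf S+\mathbf S\mathbf K(c)^\top=-m_\pi\boldsymbol\sigma_L^2, \tag{1}$$
$$\mathrm{cov}(X_h,X_0)=\sum_{j=1}^m r(k_jh)\mathbf P_j\mathbf S. \tag{2}$$
*A $j$-th mode, standardised to mean zero and variance one, has autocovariance $r(k_j|h|)$. Its fourth cumulants are*
$$\mathrm{cum}(Y_{t_1},\dots,Y_{t_4})=\chi_Y\,r\Big(k_j\sum_{i}(t_i-\min_lt_l)\Big), \tag{3}$$
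*where $\chi_Y\ge0$ is its excess kurtosis.*

*Proof.* Equations (1) and (2) are the moment formulas of Mehta and Veraart (2025, Section 2.4), combined with $\mathbf K(c)=-\sum_jk_j\mathbf P_j$. A mode is the integral of $e^{-\theta k_j(t-s)}\mathbf 1_{s\le t}$ against the scalar basis $w^\top\Lambda$. Its joint cumulants are therefore proportional to the integral of the product of these kernels against $ds\,\pi(d\theta)$. Integrating over $s$ gives the claims. ∎

**Remark 2.2.** One mode cannot identify $c$ when $\pi$ is unknown, because a change of $k_j$ is undone by rescaling $\theta$. This applies in particular to the single eigenvalue function used by Mehta and Veraart (2025, Section 3.1) for mixtures of exponentials with free rates. Our procedures compare two modes.

### 2.3 Classes of mixing measures

For $\alpha>1$ and $M>1$, the measures of *Gamma type* form the class
$$\mathcal P(\alpha,M)=\{\pi:\ M^{-1}\le(1+t)^\alpha\mathcal L_\pi(t)\le M\text{ for all }t\ge0\}.$$
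For the $\Gamma(\alpha,1)$ law the middle expression equals one. We have $m_\pi=\int_0^\infty\mathcal L_\pi$, $-r'=\mathcal L_\pi/m_\pi$ and $\theta^{i-1}e^{-\theta t}\lesssim t^{1-i}e^{-\theta t/2}$. Hence, uniformly on this class,
$$m_\pi\asymp1,\quad r(t)\asymp(1+t)^{1-\alpha},\quad -r'(t)\asymp(1+t)^{-\alpha},\quad |r^{(i)}(t)|\lesssim t^{1-\alpha-i}\ \ (i=1,2,3). \tag{4}$$
We shall use the concave function
$$J(x)=\int_0^x(1+t)^{1-\alpha}dt.$$
For $x\ge1$ it has order $x^{2-\alpha}$, $\log(1+x)$ or $1$, according as $\alpha<2$, $\alpha=2$ or $\alpha>2$. In every case $J(x)\gtrsim x^{2-\alpha}$.

For $I=[\lambda_-,\lambda_+]$ with $0<\lambda_-<\lambda_+<\infty$, let $\mathcal E(I)$ be the set of probability measures on $I$. Let $\mathcal E_n(I)$ consist of those supported on at most $n$ points.

Given a class $\mathcal P$ and $\chi\ge0$, let $\Xi(\mathcal P,\chi)$ be the set of parameters with $|c|\le\bar c$, $\pi\in\mathcal P$ and $\chi_Y\le\chi$ for all modes. The Gaussian parameters are those in $\Xi(\mathcal P,0)$.

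### 2.4 Resonance

By (2), the covariances of the sample reveal $r$ on the lattices $k_j\mathbb N$. It matters whether two of these lattices meet.

**Definition 2.3.** The value $c$ is *resonant* if $k_j(c)/k_l(c)$ is rational for some $j\ne l$. It is *Diophantine* if there is $C$ such that $\mathrm{dist}(hk_j/k_l,\mathbb Z)\ge C^{-1}h^{-C}$ for all integers $h\ge1$ and all $j\neq l$.

Each ratio $k_j/k_l$ is a nonconstant Möbius function of $c$. So the resonant values form a countable dense set, which contains $0$, and almost every $c$ is Diophantine. By Liouville's theorem, every algebraic $c$ is either resonant or Diophantine.

**Example 2.4.** Take $c=-0.8$, the value in the simulations of Mehta and Veraart (2025). On the 6-cycle the $k_j$ are $1/5$, $3/5$, $7/5$ and $9/5$, so $c$ is resonant. On the 5-cycle they are $1/5$ and $(6\pm\sqrt5)/5$, so $c$ is Diophantine.

## 3 Inference on the network parameter

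### 3.1 A two-mode estimator

Fix one mode $Y^{(j)}$ for each $j$. With $N'=\lfloor N/2\rfloor$, its empirical variogram is
$$\widehat V_j(h)=\frac1{2N'}\sum_{t=1}^{N'}\big(Y^{(j)}_{t+h}-Y^{(j)}_t\big)^2,\qquad 0\le h\le N'.$$
We extend it to noninteger lags by smoothing. Let $\ell=\lceil\log N\rceil$, and let $T$ be Gamma distributed with shape $\ell$ and mean one. Let $U$ be independent of $T$, with a fixed density $\varphi\in C^2(\mathbb R)$ supported in $[1,2]$. Write $w$ for the density of $Z=UT$.

Choose an integer $B\ge B_0(\alpha,M)$, with $B_0$ as in Lemma B.1. Put $t_0=\ell/\kappa$, $H=\lceil16Bt_0\rceil$ and
$$\widehat S_j(t)=\sum_{h=1}^H\frac1tw\Big(\frac ht\Big)\widehat V_j(h),\qquad \widehat\Phi_j(t)=\frac{\widehat S_j(Bt)-\widehat S_j(t)}{\widehat S_j(t)} .$$
The ratio removes the unknown scale of the mode. The estimator is
$$\hat c_N\in\operatorname*{arg\,min}_{|c'|\le\bar c}\big|\widehat\Phi_1(t_0k_2(c'))-\widehat\Phi_2(t_0k_1(c'))\big| . \tag{5}$$
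It requires a one-dimensional search and no estimate of $\pi$.

### 3.2 Main results

The local lower bounds are stated at base points of the following kind, which include all Gaussian models with a Gamma mixing law and $|c_0|<\bar c$.

**Assumption 1.** The parameter $\xi_0$ is Gaussian, $|c_0|<\bar c$, and $\pi_0$ dominates a positive multiple of Lebesgue measure on some interval $[x_1,x_3]\subset(0,\infty)$.

**Definition 3.1.** A positive null sequence $(\varepsilon_N)$ is *undetectable at $\xi_0$* if there are Gaussian parameters $\xi_N$ with $c_N=c_0+\varepsilon_N$ such that
$$\gamma_N\to\gamma_0,\quad \boldsymbol\Sigma_N\to\boldsymbol\Sigma_0,\quad \Big\|\frac{d\pi_N}{d\pi_0}-1\Big\|_\infty\to0,\quad \mathrm{TV}(\mathrm P^N_{\xi_N},\mathrm P^N_{\xi_0})\to0 .$$

In that case every estimator errs by at least $\varepsilon_N/2$, with probability at least $1/2-o(1)$, under one of $\xi_0$ and $\xi_N$.

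**Theorem 3.2 (Dichotomy).** *Let $\xi_0$ satisfy Assumption 1 with $\pi_0\in\mathcal P(\alpha,M)$.*

1. *If $c_0$ is not resonant, some sequence with $\sqrt N\varepsilon_N\to\infty$ is undetectable at $\xi_0$.*
2. *If $c_0$ is resonant, no such sequence is undetectable. Indeed, if $\sqrt N\varepsilon_N\to\infty$ and $\chi\ge0$, there are tests of $c=c_0$ against $|c-c_0|\ge\varepsilon_N$ whose two error probabilities tend to zero uniformly on $\Xi(\mathcal P(\alpha,M),\chi)$.*

Next, define
$$\psi_N=N^{-1/2}(\log N)^{\alpha-3/2}J(\log N).$$
Its order is given by the first three rows of the table in Section 1.

**Theorem 3.3 (Polynomial memory).**

1. *Let $\xi_0$ satisfy Assumption 1 with $\pi_0\in\mathcal P(\alpha,M)$ and $c_0$ Diophantine. Then every positive sequence $\varepsilon_N=o(\psi_N)$ is undetectable at $\xi_0$.*
2. *Uniformly on $\Xi(\mathcal P(\alpha,M),\chi)$, the estimator (5) satisfies $\hat c_N-c=O_P(\Psi_N)$, where*
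$$\Psi_N=\psi_N+\sqrt{\chi/N}\,(\log N)^{\max\{\alpha/2,\ \alpha-3/2\}} .$$

*Hence $\psi_N$ is the minimax rate on $\Xi(\mathcal P(\alpha,M),\chi)$ if $\chi=0$ or $\alpha\ge3$.*

**Theorem 3.4 (Exponential memory).** *Fix $I$, $\chi\ge0$ and a Diophantine $c_0$ with $|c_0|<\bar c$.*

1. *Let $\xi_0$ satisfy Assumption 1, with network parameter $c_0$ and with the support of $\pi_0$ bounded away from zero. Then $(N^{-\beta})$ is undetectable at $\xi_0$ for some $\beta<1/2$. Any prescribed $\beta>0$ is possible if $\pi_0$ is uniform on $\Delta I$ and $\Delta$ is large enough.*
2. *For some $\beta'>0$, there is an estimator with error $O_P(N^{-\beta'})$ uniformly on $\Xi(\mathcal E(I),\chi)$.*
3. *There are $n_0,\beta_0,\beta_1,\beta_2>0$ such that the following holds whenever $n_0\le n=n_N\le\beta_0\log N$. Some estimator has error $O_P(e^{\beta_2n}/\sqrt N)$ uniformly on $\Xi(\mathcal E_n(I),\chi)$. Conversely, for large $N$ there are $\xi,\xi'\in\Xi(\mathcal E_n(I),0)$ with*
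$$c=c_0,\qquad c'=c_0+e^{\beta_1n}/\sqrt N,\qquad \mathrm{TV}(\mathrm P^N_\xi,\mathrm P^N_{\xi'})\le e^{-\beta_1n}.$$

**Remark 3.5.** The two mixing measures in part 3 have the same atoms, so knowing the rates does not help. Taking $n=\lfloor\beta_0\log N\rfloor$ shows that no estimator is uniformly $\sqrt N$-consistent over the countable mixtures of exponentials of Mehta and Veraart (2025).

**Remark 3.6.** As in that article, $\boldsymbol\sigma_L^2$ is a free parameter, and our alternatives use this freedom. The lower bounds do not cover models in which it is known, for instance, to be a multiple of the identity.

## 4 Conclusion and outlook

When the mixing measure and the noise covariance are both unknown, the $\sqrt N$ theory for the network parameter does not extend. In the Gaussian model the loss is exactly $\sqrt{\log N}$ under long memory of Gamma type, and it is a power of $N$ under exponential memory.

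Several questions remain open. We have not determined the exact exponent on $\mathcal E(I)$. For noise with jumps and $\alpha<3$, our upper and lower bounds differ by a power of $\log N$. The lower bounds are proved at Gaussian points, so a particular jump law may allow faster rates. Growing graphs are not treated.

## Appendix A. Proofs of the lower bounds

### A.1 Interpolation on incommensurable lattices

Fix $0<x_1<x_0<x_2<x_3$. Let $\mathfrak h$ be the harmonic measure of $[x_1,x_2]$ in the half-plane $\{\mathrm{Re}\,z>x_1/2\}$ slit along this segment, extended by $1$ on the segment. It is continuous and positive on the half-plane. Choose $\varpi\in(0,1)$ such that
$$\mathfrak h(x_0+iy)\ge\varpi\quad\text{for }0\le y\le m\tau/\kappa,$$
and put $q=\varpi/(1-\varpi)$.

We use the two-constants theorem (Ransford, 1995, Section 4.3). If $G$ is analytic on the half-plane with $|G|\le C_0$, and $|G|\le\delta\le C_0$ on $[x_1,x_2]$, then $|G|\le C_0(\delta/C_0)^{\mathfrak h}$.

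**Lemma A.1.** *Let $k_1,\dots,k_m\in[\kappa,2]$ and $L\in\mathbb N$, and suppose that*
$$D_L:=\min_j\min_{1\le h\le L}\prod_{l\ne j}|1-\mathbf e(hk_j/k_l)|>0 .$$
*Let $v_{j,h}$, $h\geq1$, be real numbers that vanish for $h>L$, and put*
$$W=\frac{L}{D_L}\sum_{j,h}|v_{j,h}|e^{x_0k_jh}.$$
*Then for every $R>0$ there is a function $\phi$ supported in $[x_1,x_3]$, with $|\phi|\le R$ and $\int\phi=0$, such that*
$$E:=\sum_{j=1}^m\sum_{h\ge1}|\mathcal L_\phi(k_jh)-v_{j,h}|\le CW(W/R)^q .$$
*The constant depends only on $x_0,\dots,x_3$, $\varpi$, $m$ and $\kappa$.*

*Proof.* The arrays $(\mathcal L_\phi(k_jh))_{j,h}$ of admissible $\phi$ form a convex subset of $\ell^1$. By the Hahn-Banach theorem, its distance from $v$ is
$$\sup_{\|p\|_\infty\le1}\Big\{\langle p,v\rangle-\sup_\phi\int g\phi\Big\},\qquad g(z)=\sum_{j,h}p_{j,h}e^{-k_jhz}. \tag{6}$$
Fix $p$. Put $\rho=x_3-x_2$ and
$$G(z)=\int_0^\rho\{g(z+s)-g(x_1+s)\}ds,\qquad \delta=\max_{[x_1,x_2]}|G| .$$
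For $x\in[x_1,x_2]$, the functions $\pm R(\mathbf 1_{[x,x+\rho]}-\mathbf 1_{[x_1,x_1+\rho]})$ are admissible. Hence $\sup_\phi\int g\phi\ge R\delta$.

On the half-plane, $G$ is bounded by a constant independent of $p$. The two-constants theorem therefore gives $|G(x_0+iy)|\lesssim\delta^\varpi$ for $0\le y\le m\tau/\kappa$.

Fix $j$, and apply to $G$ the $m-1$ difference operators $G(z)\mapsto G(z)-G(z+i\tau/k_l)$, $l\ne j$. They remove the constant term and all terms with index $l\neq j$, and leave
$$\sum_{h\ge1}p_{j,h}\,\frac{1-e^{-\rho k_jh}}{k_jh}\prod_{l\ne j}\big(1-\mathbf e(-hk_j/k_l)\big)\,e^{-k_jhz}.$$
For $z=x_0+iy$ with $0\le y\le\tau/k_j$, this is a Fourier series in $y$ over a full period, and it is $O(\delta^\varpi)$. So are its coefficients. Consequently
$$|p_{j,h}|\lesssim LD_L^{-1}e^{x_0k_jh}\delta^\varpi\quad(h\le L),\qquad\text{and so}\qquad \langle p,v\rangle\le CW\delta^\varpi .$$
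The bracket in (6) is thus at most $CW\delta^\varpi-R\delta$. This is positive only if $\delta^{1-\varpi}<CW/R$, and it is then at most $CW(CW/R)^q$. Enlarging $C$ gives a function $\phi$ that satisfies the bound. ∎

### A.2 Comparison of Gaussian laws

Spectral densities are normalised so that the autocovariance at lag $h$ is $\int_{-1/2}^{1/2}\mathbf e(h\omega)\mathbf F(\omega)d\omega$. Let $f$ be either the constant $1$ or the periodic extension of $J(1/|\omega|)$ from $|\omega|\le1/2$. In both cases there is $s\in(0,1)$ with
$$f(\omega)\lesssim(1+|u|/|\omega|)^sf(\omega+u),\qquad|\omega|,|u|\le1/2. \tag{7}$$
For the second choice, this follows from $J(yx)\lesssim y^sJ(x)$ for $x,y\ge1$, with $s=\max\{2-\alpha,1/2\}$.

**Lemma A.2.** *Consider two stationary Gaussian sequences in $\mathbb R^d$ with equal means. Suppose that their spectral densities satisfy $\mathbf F_0\succeq\eta f\mathbf I$ and $\|\mathbf F_1-\mathbf F_0\|\le gf$. Then the laws of $N$ consecutive observations satisfy*
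$$\mathrm{TV}\lesssim\sqrt N\|g\|_2+\|g\|_\infty .$$

*Proof.* Let $\boldsymbol\Gamma_0$, $\boldsymbol\Gamma_1$ and $\mathbf T$ be the block Toeplitz matrices of $\mathbf F_0$, $\mathbf F_1$ and $f\mathbf I$. Let $x$ be the Frobenius norm of $\boldsymbol\Gamma_0^{-1/2}(\boldsymbol\Gamma_1-\boldsymbol\Gamma_0)\boldsymbol\Gamma_0^{-1/2}$. If $x\le1/2$, the Kullback-Leibler divergence is at most $x^2/2$. By Pinsker's inequality, $\mathrm{TV}\le2x$ in all cases.

Since $\boldsymbol\Gamma_0\succeq\eta\mathbf T$, we may replace $\boldsymbol\Gamma_0^{-1/2}$ by $\mathbf T^{-1/2}$ in $x$ at the cost of a constant. Let $p_0,\dots,p_{N-1}$ be an $L^2(f)$-orthonormal basis of the polynomials in $\mathbf e(-\omega)$ of degree less than $N$. The resulting matrix represents multiplication by $(\mathbf F_1-\mathbf F_0)/f$, compressed to such polynomials with vector coefficients. Bessel's inequality gives
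$$x^2\lesssim\int g^2f\sum_i|p_i|^2 .$$

The sum $\sum_i|p_i(\omega)|^2$ is the maximum of $|p(\omega)|^2$ over such polynomials with $\int|p|^2f\le1$. Each of them is reproduced by a Dirichlet kernel, whose modulus is at most $\min\{N,1/|u|\}$. By the Cauchy-Schwarz inequality and (7),
$$f(\omega)\sum_i|p_i(\omega)|^2\le\int_{-1/2}^{1/2}\min\{N,1/|u|\}^2\frac{f(\omega)}{f(\omega+u)}du\lesssim N\big(1+(N|\omega|)^{-s}\big).$$
Splitting the integral over $\omega$ at $|\omega|=1/N$ yields $x^2\lesssim N\|g\|_2^2+\|g\|_\infty^2$. ∎

We check the hypothesis on $\mathbf F_0$ for a Gaussian graph supOU process. Its continuous-time spectral density is
$$\int\mathbf B^{-1}\boldsymbol\Sigma_0(\mathbf B^{-1})^*\pi_0(d\theta),\qquad \mathbf B=i\tau\omega\mathbf I-\theta\mathbf K(c_0).$$
The density $\mathbf F_0$ is the sum of the integer translates of this function. Keeping one term and using $\|\mathbf B\|\lesssim|\omega|+\theta$, we get
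$$\mathbf F_0(\omega)\succeq\eta\int\frac{\pi_0(d\theta)}{(|\omega|+\theta)^2}\,\mathbf I=\eta\int_0^\infty te^{-|\omega|t}\mathcal L_{\pi_0}(t)dt\;\mathbf I .$$
So Lemma A.2 always applies with $f=1$, with a uniform constant for $\pi_0\in\mathcal E(I)$. If $\pi_0\in\mathcal P(\alpha,M)$, restricting the last integral to $t\le1/|\omega|$ shows that it applies with $f=J(1/|\omega|)$.

### A.3 Construction of the alternatives

Let $\xi_0$ be Gaussian and let $c_1=c_0+\varepsilon$ with $\varepsilon>0$ small. Write $k_j=k_j(c_0)$ and $k_j'=k_j(c_1)$. Given a probability measure $\bar\pi_1$ on $(0,\infty)$ with finite mean, let $\pi_1(d\theta)$ be proportional to $\theta\bar\pi_1(d\theta)$.

Define $\gamma_1$ and $\boldsymbol\Sigma_1$ by (1), keeping the mean and the variance $\mathbf S$ of $X_0$ unchanged. Then
$$m_{\pi_1}\boldsymbol\Sigma_1=m_{\pi_0}\boldsymbol\Sigma_0+\varepsilon(\bar{\mathbf A}^\top\mathbf S+\mathbf S\bar{\mathbf A}),$$
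which is positive definite for small $\varepsilon$. This defines a Gaussian parameter $\xi_1$. By (2), for almost every $\omega$,
$$\|\mathbf F_1(\omega)-\mathbf F_0(\omega)\|\lesssim\sum_j\Big|\sum_{h\ge1}\delta_j(h)\mathbf e(-h\omega)\Big|,\qquad\delta_j(h)=r_1(k_j'h)-r_0(k_jh). \tag{8}$$
The series converge for $\omega\ne0$, because $r_0$ and $r_1$ decrease to zero.

Fix a smooth $\zeta:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1/2]$ and $0$ on $[1,\infty)$. For $L\in\mathbb N$, set
$$u_j(t)=r_0(k_jt)-r_0(k_j't),\qquad v_{j,h}=u_j(h)\zeta(h/L),\qquad z_j(t)=u_j(t)(1-\zeta(t/L)).$$
Apply Lemma A.1 to these $v_{j,h}$ and to the speeds $k_j'$, which gives $\phi$ and $E$. If $\bar\pi_1=\bar\pi_0+\phi(\theta)d\theta$, then
$$\delta_j(h)=\{\mathcal L_\phi(k_j'h)-v_{j,h}\}-z_j(h). \tag{9}$$
Under Assumption 1 and for small $R$, this $\bar\pi_1$ is a probability measure and $d\pi_1/d\pi_0=1+O(R)$ uniformly. So, if $\varepsilon,R\to0$, only the last condition of Definition 3.1 remains to be checked.

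Since $t|r_0'(t)|\le1$, we have $|u_j|\lesssim\varepsilon$, and hence $W\lesssim\varepsilon L^2e^{2x_0L}/D_L$. Suppose that $c_0$ is Diophantine and $L\lesssim\log(1/\varepsilon)$. Passing from $c_0$ to $c_1$ moves $hk_j/k_l$ by $O(L\varepsilon)$ for $h\le L$. For small $\varepsilon$ this gives
$$D_L^{-1}\lesssim L^C,\qquad W\lesssim\varepsilon e^{3x_0L}. \tag{10}$$

**Lemma A.3.** *Under Assumption 1, with $\pi_0\in\mathcal P(\alpha,M)$ and $L\ge2$, this construction satisfies*
$$\mathrm{TV}(\mathrm P^N_{\xi_1},\mathrm P^N_{\xi_0})\lesssim\sqrt NE+\sqrt N\varepsilon\frac{L^{3/2-\alpha}}{J(L)}+\varepsilon .$$

*Proof.* Take $f=J(1/|\omega|)\gtrsim1$. The first term in (9) contributes $O(E)$ to $g$ in Lemma A.2. For the second, put $Z_j(\omega)=\sum_hz_j(h)\mathbf e(-h\omega)$ and $g_j=|Z_j|/f$. It suffices to show that
$$\|g_j\|_\infty\lesssim\varepsilon,\qquad\|g_j\|_2\lesssim\varepsilon L^{3/2-\alpha}/J(L).$$
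The function $z_j$ vanishes on $[0,L/2]$. By (4), $|z_j^{(i)}(t)|\lesssim\varepsilon t^{1-\alpha-i}$ for $i=0,1,2$.

Let $|\omega|\ge1/L$. Two summations by parts give $|Z_j|\lesssim\varepsilon L^{-\alpha}\omega^{-2}$. By concavity, $J(L)\le L|\omega|f(\omega)$. Hence
$$g_j(\omega)\lesssim\frac{\varepsilon L^{1-\alpha}}{|\omega|J(L)}\lesssim\varepsilon .$$

Let $|\omega|\le1/L$. Bound the terms with $h\le2/|\omega|$ absolutely, and treat the others by one summation by parts. This gives
$$|Z_j|\lesssim\varepsilon\int_{L/2}^{2/|\omega|}t^{1-\alpha}dt .$$
The integral is $O(f(\omega))$, so $g_j\lesssim\varepsilon$. Moreover,
$$g_j(\omega)\lesssim\varepsilon\frac{L^{2-\alpha}}{J(L)}\log\frac4{L|\omega|}.$$
For $\alpha<2$ this follows from $g_j\lesssim\varepsilon$. For $\alpha\ge2$ it follows from $t^{1-\alpha}\lesssim L^{2-\alpha}/t$ and $f(\omega)\ge J(L)$. Integrating the squared bounds over the two ranges completes the proof. ∎

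### A.4 Proofs of the main lower bounds

*Proof of Theorem 3.2, part 1.* Fix $L\ge2$, and take $\varepsilon=L^{1/4}N^{-1/2}$ and $R=N^{-1/4}$. As $N\to\infty$, $D_L$ converges to its value at $c_0$, which is positive because $c_0$ is not resonant. Hence $W=O(N^{-1/2})$ and $\sqrt NE\to0$. By Lemma A.3 and $J(L)\gtrsim L^{2-\alpha}$,
$$\limsup_{N\to\infty}\mathrm{TV}\le CL^{-1/4},$$
with $C$ independent of $L$. Now let $L=L_N$ tend to infinity sufficiently slowly. ∎

*Proof of Theorem 3.3, part 1.* We have $\varepsilon=\varepsilon_N\le N^{-1/3}$ for large $N$. Take $R=N^{-1/24}$ and $L=\lfloor b\log N\rfloor$, where $3x_0b(1+q)=q/4$. By (10),
$$E\lesssim W^{1+q}R^{-q}\lesssim\varepsilon\,N^{-q/3}N^{q/4}N^{q/24}=\varepsilon N^{-q/24}.$$
Thus $\sqrt NE\to0$. The second term in Lemma A.3 has order $\varepsilon_N/\psi_N$, which also tends to zero. ∎

*Proof of Theorem 3.4, part 1.* Let $\lambda\in(0,x_1]$ be the minimum of the support of $\pi_0$. Then
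$$|u_j(h)|\lesssim\varepsilon he^{-\lambda\min\{k_j,k_j'\}h}. \tag{11}$$
Take $L=\lceil b\log(1/\varepsilon)\rceil$ and $R=1/L$, with $b>0$ to be chosen. By (11) and the first bound in (10), as $\varepsilon\to0$,
$$W\le\varepsilon^{1-2b(x_0-\lambda)-o(1)},\qquad \sum_h|z_j(h)|\le\varepsilon^{1+b\kappa\lambda/2-o(1)} .$$
Lemma A.1, equations (8) and (9), and Lemma A.2 with $f=1$ now give $\mathrm{TV}\le\sqrt N\varepsilon^{\vartheta-o(1)}$, where
$$\vartheta=\min\big\{(1+q)(1-2b(x_0-\lambda)),\ 1+b\kappa\lambda/2\big\}.$$
So $(N^{-\beta})$ is undetectable whenever $\beta>1/(2\vartheta)$. For small $b$ we have $\vartheta>1$, which proves the first claim.

Now let $\pi_0$ be uniform on $\Delta I$, so that $\lambda=\Delta\lambda_-$. For small $\rho>0$, choose
$$(x_1,x_0,x_2,x_3)=\Delta\Big(\lambda_-,\ (1+\rho)\lambda_-,\ \frac{\lambda_-+\lambda_+}2,\ \lambda_+\Big),\qquad b=\frac1{4\rho\lambda}.$$
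Then $\vartheta=\min\{(1+q)/2,\ 1+\kappa/(8\rho)\}$. Harmonic measure is invariant under dilation. After division by $\Delta$, the vertical segment in the definition of $\varpi$ shrinks to a point of the slit as $\Delta\to\infty$. We can therefore let $\varpi\to1$, that is, $q\to\infty$. Choosing first $\rho$ small and then $\Delta$ large makes $\vartheta$ arbitrarily large. ∎

*Proof of the lower bound in Theorem 3.4, part 3.* Take $[x_1,x_3]=I$. Let $\theta_1,\dots,\theta_n$ be the zeros of the $n$-th Chebyshev polynomial of $I$. Their Lagrange polynomials $l_i$ satisfy $|l_i|\le2$ on $I$.

The function $\theta\mapsto e^{-\theta t}$ is bounded by $e^{-x_1t/2}$ on a fixed ellipse with foci $x_1$ and $x_3$. Bernstein's theorem on geometric polynomial approximation (Trefethen, 2013, Chapter 8) therefore gives $\rho>0$ such that
$$\sup_{\theta\in I}\Big|e^{-\theta t}-\sum_il_i(\theta)e^{-\theta_it}\Big|\lesssim e^{-\rho n}e^{-x_1t/2},\qquad t\ge0. \tag{12}$$

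Let $\bar\pi_0$ be uniform on these nodes, and take $\gamma_0=0$ and $\boldsymbol\Sigma_0=\mathbf I$. Let $\varepsilon\le N^{-1/3}$. Construct $\phi$ as in Section A.3, with
$$R=\varepsilon e^{\rho n/2},\qquad L=\lceil bn\rceil,\qquad 3x_0b(1+q)=q\rho/4 .$$
Let $\bar\pi_1$ give mass $1/n+\int l_i\phi$ to $\theta_i$. These masses sum to one. If $\beta_0$ is small, then $nR\to0$, so they are positive for large $N$.

By (12), formula (9) holds up to an error whose sum over $j$ and $h$ is $O(Re^{-\rho n})=O(\varepsilon e^{-\rho n/2})$. By (10), $E\lesssim\varepsilon e^{-q\rho n/4}$. By (11), $\sum_h|z_j(h)|\lesssim\varepsilon e^{-\kappa x_1bn/4}$. All constants are uniform in $n$. Hence, for some $\beta_1>0$, Lemma A.2 with $f=1$ gives
$$\mathrm{TV}\le C\sqrt N\varepsilon e^{-3\beta_1n}.$$
Take $\varepsilon=e^{\beta_1n}/\sqrt N$, which is at most $N^{-1/3}$ if $\beta_0$ is small. Finally, choose $n_0$ with $Ce^{-\beta_1n_0}\le1$. ∎

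## Appendix B. Proofs of the upper bounds

All statistics below are invariant under affine changes of each mode, so we take the modes to be standardised. All bounds are uniform over the relevant class.

### B.1 Two auxiliary results

**Lemma B.1.** *Let $\pi\in\mathcal P(\alpha,M)$. Let $Z$ be either the constant $1$ or the variable of Section 3.1 with $\ell\ge2\alpha$, and put $\tilde r(t)=\mathrm Er(tZ)$. There is $B_0(\alpha,M)$ such that, for each fixed $B\ge B_0$, the function*
$$\Phi(t)=\frac{\tilde r(t)-\tilde r(Bt)}{1-\tilde r(t)}$$
*satisfies, for $t\ge1$,*
$$1-\tilde r(t)\gtrsim1,\qquad0\le\Phi(t)\lesssim t^{1-\alpha},\qquad-\Phi'(t)\gtrsim t^{-\alpha}.$$

*Proof.* Uniformly in $\ell$, we have $\mathrm EZ^{1-\alpha}\lesssim1$ and $\mathrm P(1/2\le Z\le4)\gtrsim1$. By (4), this gives $1-\tilde r(1)\gtrsim1$ and
$$C^{-1}t^{-\alpha}\le-\tilde r'(t)\le Ct^{-\alpha},\qquad t\ge1.$$
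The first two claims follow. Choose $B_0$ with $CB_0^{1-\alpha}\le1/(2C)$. Then the numerator of $\Phi$ has derivative at most $-t^{-\alpha}/(2C)$. The denominator is increasing and at most one, which gives the last claim. ∎

**Lemma B.2.** *Let $\xi\in\Xi(\mathcal P(\alpha,M),\chi)$ and $1\le H\le N'$. Let $Q=\sum_{h=0}^Hb_h\widehat V_j(h)$, where $\sum b_h=0$ and $\sum|b_h|\le2$. Then $\mathrm{sd}(Q)\lesssim\sqrt{H/N}$. If also $|b_h|\le1/H$ for all $h$, then*
$$\mathrm{sd}(Q)\lesssim\frac HN+\frac{J(H)}{\sqrt{HN}}+\sqrt{\frac\chi N}\,H^{1-\min\{\alpha,3\}/2}.$$

*Proof.* Write $Y=Y^{(j)}$, $k=k_j$, $\rho(l)=r(k|l|)$ and $\widetilde Y_t=\sum_hb_hY_{t+h}$. Since $\sum b_h=0$,
$$Q=\frac1{2N'}\sum_hb_h\sum_{t=1}^{N'}(Y_{t+h}^2-Y_t^2)-\frac1{N'}\sum_{t=1}^{N'}Y_t\widetilde Y_t .$$
The inner sums in the first term telescope, so that term has $L^2$ norm $O(H/N)$.

For the second term, put $\varrho(l)=\sum_hb_h\rho(l+h)$ and $\hat b(\theta)=\sum_hb_he^{-k\theta h}$. By (3),
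$$\mathrm{cov}(Y_0\widetilde Y_0,Y_l\widetilde Y_l)=\rho(l)\sum_hb_h\varrho(l-h)+\varrho(l)\varrho(-l)+\chi_Y\int\hat b(\theta)^2e^{-2k\theta|l|}\bar\pi(d\theta).$$
It suffices to bound the sum over $l\in\mathbb Z$ of the absolute values of the three terms.

Let $\bar\varrho=\sup_l|\varrho(l)|$. For $|l|\ge2H$, the relation $\sum b_h=0$ and (4) give $|\varrho(l)|\lesssim H|l|^{-\alpha}$. Splitting at $|l|=4H$, the first two terms contribute at most a constant times
$$\bar\varrho J(H)+H\bar\varrho^2+H^{3-2\alpha}.$$
In general $\bar\varrho\le2$, and this is $O(H)$. If $|b_h|\le1/H$, then $\bar\varrho\lesssim J(H)/H$, and it is $O(J(H)^2/H)$.

The third term contributes at most a constant times
$$\chi\int\hat b(\theta)^2(1+1/\theta)\,\bar\pi(d\theta).$$
Since $|\hat b|\lesssim\min\{1,H\theta\}$, this is $O(H)$, which proves the first claim.

If $|b_h|\le1/H$, we also have $|\hat b|\lesssim(1+1/\theta)/H$. The range $\theta\ge1$ then contributes $O(\chi H^{-2})$. For $\theta\le1$ we have $|\hat b|/\theta\lesssim H^{-1}(\theta+1/H)^{-2}$. This range contributes at most a constant times
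$$\frac\chi{H^2}\int\frac{\pi(d\theta)}{(\theta+1/H)^4}=\frac\chi{6H^2}\int_0^\infty t^3e^{-t/H}\mathcal L_\pi(t)dt\lesssim\chi H^{2-\min\{\alpha,3\}} .$$
This proves the second claim. ∎

Taking $b_h=1=-b_0$ and using $\widehat V_j(0)=0$, we obtain in particular
$$\mathrm E\widehat V_j(h)=1-r(k_jh),\qquad\mathrm{sd}(\widehat V_j(h))\lesssim\sqrt{h/N}. \tag{13}$$

### B.2 Polynomial memory

*Proof of Theorem 3.2, part 2.* Choose $j\neq l$ and integers $p,p'\ge1/\kappa$ with $pk_j(c_0)=p'k_l(c_0)$. Then
$$pk_j(c)-p'k_l(c)=(c-c_0)(pa_j-p'a_l).$$
The last factor is nonzero, since otherwise $p=p'$ and $a_j=a_l$. By (13) and Lemma B.1 with $Z=1$,
$$T_N:=\frac{\widehat V_j(Bp)}{\widehat V_j(p)}-\frac{\widehat V_l(Bp')}{\widehat V_l(p')}=\Phi(pk_j(c))-\Phi(p'k_l(c))+O_P(N^{-1/2}).$$
The leading term vanishes at $c_0$ and has modulus at least $\eta|c-c_0|$. The test that rejects when $|T_N|>N^{-1/4}\varepsilon_N^{1/2}$ therefore has the stated property.

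Alternatives as in Definition 3.1 eventually have $\pi_N\in\mathcal P(\alpha,2M)$. The test for that class separates them from $\xi_0$, so the sequence is not undetectable. ∎

*Proof of Theorem 3.3, part 2.* Let $t\in[\ell,H/8]$, and note that $H\asymp\ell$. We have
$$w(x)=\mathrm E[T^{-1}\varphi(x/T)].$$
Put $\tilde w=-(xw)'$. It has the same form, with $-(x\varphi)'$ in place of $\varphi$. Since $\mathrm ET^{-1}\le2$, the function $\tilde w$ is bounded and has bounded variation, uniformly in $\ell$. Its integral is zero.

Lags $h>H$ receive weight only when $T>4$. By Chernoff's bound,
$$\sum_{h>H}t^{-1}\big(w+|\tilde w|\big)(h/t)\lesssim\mathrm P(T>4)\le(4e^{-3})^\ell\le1/N. \tag{14}$$

*Bias.* Let $p_\ell$ be the density of $T$. For $s\ge\ell$ and $\lambda\ge0$, Poisson summation gives
$$\sum_{h\ge1}s^{-1}p_\ell(h/s)e^{-\lambda h}=\sum_{n\in\mathbb Z}\Big(1+\frac{s(\lambda+i\tau n)}\ell\Big)^{-\ell}.$$
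The term $n=0$ is $\mathrm Ee^{-\lambda sT}$. The other terms have total modulus at most $2\sum_{n\ge1}(\tau n)^{-\ell}\le4/N$. Apply this with $s=tU$, and with $\lambda=0$ and $\lambda=k_j\theta$. Integrating over $U$ and $\bar\pi$, and using (13) and (14), we obtain
$$\mathrm E\widehat S_j(t)=1-\tilde r(k_jt)+O(1/N). \tag{15}$$

*Fluctuations.* We have $t\widehat S_j'(t)=\sum_{h=1}^Hb_h\widehat V_j(h)$, where $b_h=t^{-1}\tilde w(h/t)=O(1/H)$. Put $b_0=-\sum_{h=1}^Hb_h$, which does not affect the statistic because $\widehat V_j(0)=0$. Comparing this Riemann sum with $\int\tilde w=0$ and using (14) gives $b_0=O(1/H)$. Lemma B.2 now yields
$$\mathrm{sd}\big(t\widehat S_j'(t)\big)\lesssim\ell^{1-\alpha}\Psi_N,\qquad\text{hence}\qquad\mathrm E\int_\ell^{H/8}\big|\widehat S_j'-\mathrm E\widehat S_j'\big|\,dt\lesssim\ell^{1-\alpha}\Psi_N .$$
Also $\mathrm{sd}(\widehat S_j(\ell))\lesssim\sqrt{\ell/N}\lesssim\Psi_N$ by (13).

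Combine these bounds with (15). Uniformly in $t\in[\ell,2t_0]$, the numerator of $\widehat\Phi_j(t)$ has error $O_P(\ell^{1-\alpha}\Psi_N)$, and the denominator has error $O_P(\Psi_N)$. By Lemma B.1,
$$\sup_{\ell\le t\le2t_0}\big|\widehat\Phi_j(t)-\Phi(k_jt)\big|=O_P(\ell^{1-\alpha}\Psi_N).$$

*Conclusion.* At $c'=c$, both terms in (5) estimate $\Phi(t_0k_1k_2)$. The minimum in (5) is therefore $O_P(\ell^{1-\alpha}\Psi_N)$. With $\hat k_j=k_j(\hat c_N)$, it follows that
$$\big|\Phi(t_0k_1\hat k_2)-\Phi(t_0k_2\hat k_1)\big|=O_P(\ell^{1-\alpha}\Psi_N).$$
The two arguments have order $\ell$ and differ by $t_0(a_1-a_2)|\hat c_N-c|$. By Lemma B.1, the left side is at least $\eta\ell^{1-\alpha}|\hat c_N-c|$. This proves part 2.

Finally, $\Psi_N\asymp\psi_N$ if $\chi=0$ or $\alpha\ge3$. An estimator with uniform error $o_P(\psi_N)$ would have uniform error $o_P(\varepsilon_N)$ for some $\varepsilon_N=o(\psi_N)$. This contradicts part 1 at the $\Gamma(\alpha,1)$ law, whose alternatives eventually lie in $\mathcal P(\alpha,M)$ because $M>1$. ∎

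### B.3 Exponential memory

*Proof of the upper bounds in Theorem 3.4.* On $\Xi(\mathcal E(I),\chi)$, the covariances and the cumulants (3) are uniformly absolutely summable. The sample autocovariances of a mode, computed from $N'$ products, therefore have mean absolute error $O(N^{-1/2})$ uniformly in $h\le N'$. So, for $H\lesssim\log N$, the sample autocorrelations satisfy
$$\max_{j\le2,\,h\le H}|\hat\rho_j(h)-r(k_jh)|=O_P(H/\sqrt N).$$
Let $(\hat c,\hat\pi)$ minimise this distance up to $1/N$ over the class in question. A measurable choice is obtained by searching a countable set whose correlation vectors are dense. With the corresponding $\hat r$ and $\hat k_j$,
$$\delta:=\max_{j\le2,\,h\le H}|r(k_jh)-\hat r(\hat k_jh)|=O_P(H/\sqrt N).$$

Put $x_-=e^{-2\lambda_+}$. There is a signed measure $\sigma$ on $[x_-,1]$, of total variation at most $2$, with
$$\int x^t\sigma(dx)=r(k_1t)-\hat r(\hat k_1t),\qquad t\ge0.$$
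Its moments of orders $0,\dots,H$ are bounded by $\delta$. Take $t=k_2/k_1$ and $\hat t=\hat k_2/\hat k_1$. Then
$$\int x^t\sigma(dx)=\{r(k_2)-\hat r(\hat k_2)\}+\{\hat r(\hat k_1\hat t)-\hat r(\hat k_1t)\}.$$
On bounded sets, $-\hat r'$ is bounded below uniformly. Hence
$$|\hat c-c|\lesssim|\hat t-t|\lesssim\delta+\Big|\int x^t\sigma(dx)\Big|. \tag{16}$$

For part 2, expand $x^t=\sum_i\binom ti(x-1)^i$. The coefficients are uniformly bounded for $0\le t\le2/\kappa$. The integral of $(x-1)^i$ has modulus at most $2^i\delta$ for $i\le H$, and at most $2(1-x_-)^i$ for all $i$. So (16) gives
$$|\hat c-c|\lesssim2^H\delta+(1-x_-)^H .$$
The choice $H=\lfloor\frac14\log_2N\rfloor$ yields a polynomial rate.

For part 3, take $H=2n$. Now $\sigma$ has at most $H$ atoms, and we may replace $x^t$ by its Newton interpolation polynomial at these atoms. The divided difference of order $i$ equals $\binom tix^{t-i}$ for some $x\in[x_-,1]$, so it is $O(x_-^{-i})$. The coefficients of the $i$-th Newton basis polynomial have absolute sum at most $2^i$. Thus (16) gives
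$$|\hat c-c|\lesssim(2/x_-)^{2n}\delta=O_P(e^{\beta_2n}/\sqrt N)$$
for a suitable $\beta_2$. ∎
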